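# Multiplying Out: A Short Proof of ε-Exact Shapley Computation for Product Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the accuracy guarantee behind QuadraSHAP, the method of Mohammadi et al. for computing Shapley values of product games by Gauss–Legendre quadrature. The guarantee bounds every attribution error in terms of the game's factors, so that the number of nodes can be fixed in advance. The original proof maximizes the factors over an ellipse in the complex plane and then invokes the convergence theorem for analytic integrands. We show that neither step is needed. After a change of variable each factor has three terms, and the bound follows by multiplying out and applying the triangle inequality. The argument covers all real factors and all node counts. It also removes a factor $(1-\rho^{-2})^{-1}$ from the original bound, where $\rho$ is the ellipse parameter, which leaves a certificate in closed form.

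## 1 Introduction

The Shapley value [1] credits each of $d$ features with a weighted average of its marginal contributions. That average has $2^{d-1}$ terms, so fast deterministic algorithms depend on structure in the game. In a *product game*, the value of a coalition is a product with one factor per feature. Weighted sums of such games arise when explaining product-kernel machines, Cox models and tree ensembles [2].

For these games, each Shapley value is the integral of a polynomial over $[0,1]$. The main result of Mohammadi, Reznikov, Sinitcyn, Muandet and Chau [2, Propositions 1–3] concerns the $m$-node Gauss–Legendre (GL) approximation $\widehat\phi_i$ of this integral. It is exact for $m\ge\lceil d/2\rceil$, and for every $m\ge1$,

$$
|\widehat\phi_i-\phi_i|\le|\Delta_i|\,\Pi_i\,B(m,\Lambda_i),
\qquad
B(m,\Lambda):=\inf_{\rho>1}\ \frac{32}{15}\,\frac{e^{\Lambda\delta(\rho)}\,\rho^{-2m}}{1-\rho^{-2}}.
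\tag{1}
$$

Here $\delta(\rho):=(\rho+\rho^{-1}-2)/4$. The scale $|\Delta_i|\Pi_i$ and the total relative variation $\Lambda_i$ are computed from the factors (Section 2).

The proof in [2], which is the only one we know of, passes through complex analysis. It bounds the integrand on a Bernstein ellipse and cites a theorem on analytic integrands [3, Theorem 19.3]. That theorem uses a contour integral to convert the bound into estimates for individual Chebyshev coefficients, and then sums the estimates.

We obtain the sum directly from the factors. The idea has a close relative in the approximation of $x^n$, whose Chebyshev coefficients are given by the law of a simple random walk [4, 5, 6]. Bogdanov, Mande, Thaler and Williamson [7] also read Chebyshev coefficients off a product of linear factors, and bound them by an estimate on a complex circle. Our contribution is to observe that, for product games, the plain triangle inequality produces exactly the quantities $\Pi_i$ and $\Lambda_i$ of (1). Appendix A compares the arguments and credits each ingredient.

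**The paper makes three points.**

**First, the certificate follows from a finite expansion.** The quadrature error is at most $32/15$ times a tail sum of coefficients (Lemma 1), and one chain of inequalities bounds that tail (Proposition 2). The only facts we use about the GL rule are positivity and polynomial exactness.

**Second, the shorter proof gives a stronger bound.** The denominator in (1) disappears. The best $\rho$ is then explicit, and a sufficient node count can be written down without root finding (Proposition 3).

**Third, the guarantee keeps its full scope.** We allow signed and vanishing factors. We also recover the intermediate ellipse bound of [2], its complexity bounds, and its extension to weighted sums (Propositions 2, 4 and 5).

## 2 Preliminaries

**Notation.** The features are indexed by $\mathcal D=\{1,\dots,d\}$, and empty products equal one. All proofs are given in full in Appendix B.

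**Shapley values.** For a game $v:2^{\mathcal D}\to\mathbb R$,

$$
\phi_i=\sum_{S\subseteq\mathcal D\setminus\{i\}}\frac{|S|!\,(d-1-|S|)!}{d!}\,\bigl(v(S\cup\{i\})-v(S)\bigr).
$$

As in [2], estimates $\widehat\phi_i$ are *$\epsilon$-exact* if $\max_i|\widehat\phi_i-\phi_i|\le\epsilon$. Arithmetic is exact throughout.

**Product games.** We work from the start with the general form used in [2, Appendix C].

**Definition 1.** The *product game* with present factors $u_j\in\mathbb R$ and absent factors $\tilde u_j\in\mathbb R$ is

$$
v(S)=\prod_{j\in S}u_j\prod_{j\notin S}\tilde u_j .
$$

Propositions 1–4 of [2] treat the case $\tilde u_j=1$. Given the factors, put

$$
\Delta_j:=u_j-\tilde u_j,\qquad
M_j:=\max(|u_j|,|\tilde u_j|),\qquad
\lambda_j:=|\Delta_j|/M_j,
$$

with $\lambda_j:=0$ when $M_j=0$. The quantities in (1) are

$$
\Pi_i:=\prod_{j\ne i}M_j,\qquad \Lambda_i:=\sum_{j\ne i}\lambda_j .
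$$

**Gauss–Legendre quadrature.** The $m$-node rule has nodes $\tau_q\in(0,1)$ and weights $\omega_q>0$. Its error

$$
R_m(g):=\sum_{q=1}^m\omega_q\,g(\tau_q)-\int_0^1g(t)\,dt
$$

vanishes for every polynomial $g$ of degree less than $2m$ [3, Chapter 19]. In particular, the weights sum to one, and for $m=1$ the node is $1/2$.

## 3 Certified Shapley Values via Coefficient Expansion

We first reduce the attribution error to a finite sum of coefficients. We then bound that sum and convert the bound into a node count. Last, we account for the cost of evaluation.

### 3.1 From Coalitions to a Coefficient Tail

The starting point, shared with [2], is Owen's integral formula [8] applied to a product.

**Proposition 1 (Integral representation).** *For every product game and every $i\in\mathcal D$,*

$$
\phi_i=\Delta_i\int_0^1g_i(t)\,dt,
\qquad
g_i(t):=\prod_{j\ne i}\bigl((1-t)\tilde u_j+tu_j\bigr).
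$$

The QuadraSHAP estimate is $\widehat\phi_i:=\Delta_i\sum_q\omega_q\,g_i(\tau_q)$, so its error is $\Delta_iR_m(g_i)$. To study this error, substitute

$$
t(z):=\frac12+\frac{z+z^{-1}}4 .
$$

A polynomial in $t$ becomes a finite sum of integer powers of $z$. The powers below $2m$ in absolute value contribute no error, and each remaining power contributes a bounded amount.

**Lemma 1 (Coefficient tail).** *If $g$ is a real polynomial and $g(t(z))=\sum_{k\in\mathbb Z}c_kz^k$, then for every $m\ge1$,*

$$
|R_m(g)|\le\frac{32}{15}\sum_{k\ge2m}|c_k| .
$$

### 3.2 Bounding the Tail and Choosing a Budget

Under the substitution, the $j$-th factor of $g_i$ becomes

$$
\frac{\Delta_j}{4}\,z^{-1}+\frac{u_j+\tilde u_j}{2}+\frac{\Delta_j}{4}\,z .
\tag{2}
$$

The absolute values of its three coefficients add up to

$$
\frac{|u_j+\tilde u_j|}{2}+\frac{|u_j-\tilde u_j|}{2}=M_j .
\tag{3}
$$

Taking absolute values of the coefficients in (2) and setting $z=\rho$ therefore gives $M_j(1+\lambda_j\delta(\rho))$. The product of these numbers bounds the whole sum $\sum_k|c_k|\rho^k$, and the main result follows.

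**Proposition 2 (Main result).** *For every product game, $i\in\mathcal D$, $m\ge1$ and $\rho>1$:*

1. *(Exactness.) If $m\ge\lceil d/2\rceil$, then $\widehat\phi_i=\phi_i$.*

2. *(Certificate.)*
$$
|\widehat\phi_i-\phi_i|\le\frac{32}{15}\,|\Delta_i|\,\Pi_i\,e^{\Lambda_i\delta(\rho)}\,\rho^{-2m}.
\tag{4}
$$

3. *(Ellipse bound.) With the Bernstein ellipse $E_\rho:=\{t(z):|z|=\rho\}$,*
$$
|\widehat\phi_i-\phi_i|\le\frac{32}{15}\,|\Delta_i|\,\frac{\rho^{-2m}}{\sqrt{1-\rho^{-2}}}\,\max_{E_\rho}|g_i| .
$$

Since $0<1-\rho^{-2}<1$, part 2 implies (1). Part 3 likewise implies the bound of [2, Proposition 2], which has $1-\rho^{-2}$ in place of its square root. We include part 3 only to recover that statement, and nothing else depends on it.

The proof also gives $\Lambda_i$ a meaning. When $M_j>0$, the absolute coefficients in (2), divided by $M_j$, are the probabilities $\lambda_j/4$, $1-\lambda_j/2$, $\lambda_j/4$ of steps $-1,0,1$. A walk with one independent step for each $j\ne i$ has variance $\Lambda_i/2$. The expression $e^{\Lambda_i\delta(\rho)}\rho^{-2m}$ is Chernoff's bound on the probability that this walk ends at or beyond $2m$.

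**An explicit node count.** Optimizing (4) over $\rho$ replaces $B$ in (1) by

$$
\beta(m,\Lambda):=\frac{32}{15}\inf_{\rho>1}e^{\Lambda\delta(\rho)}\rho^{-2m}\ \le\ B(m,\Lambda).
$$

**Proposition 3 (Node budget).** *Both $\beta$ and $B$ are non-increasing in $m$, non-decreasing in $\Lambda$, and zero at $\Lambda=0$. For $\Lambda>0$, the minimizer defining $B$ is the unique root of a scalar equation, while*

$$
\beta(m,\Lambda)=\frac{32}{15}\exp\!\left(\frac{\sqrt{\Lambda^2+16m^2}-\Lambda}{2}-2m\operatorname{arsinh}\frac{4m}{\Lambda}\right).
\tag{5}
$$

*If $A,\Lambda,\epsilon>0$ and $L:=\ln\frac{32A}{15\epsilon}>0$, then $A\,\beta(m,\Lambda)\le\epsilon$ whenever*

$$
m\ \ge\ \frac{L}{2\operatorname{arsinh}\sqrt{L/\Lambda}} .
\tag{6}
$$

*In particular, $m\ge\frac12\sqrt{L(\Lambda+L)}$ suffices.*

For one game, take $A=\max_i|\Delta_i|\Pi_i$ and $\Lambda=\max_i\Lambda_i$. Rounding up the right side of (6) and capping it at $\lceil d/2\rceil$ gives an $\epsilon$-exact computation. In the excluded cases $\Lambda=0$ and $32A/15\le\epsilon$, one node is enough, because $\beta(1,0)=0$ and $\beta\le32/15$. For $\epsilon=0$, use $\lceil d/2\rceil$ nodes.

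Alternatively, one can run the bisection of [2] with (5) in place of $B$. The resulting count never exceeds the one certified there.

### 3.3 Work and Parallel Time

At a fixed node, the values $g_1(\tau_q),\dots,g_d(\tau_q)$ are the leave-one-out products of a single list. Two passes over a binary tree compute them all, which gives the bounds of [2, Proposition 4].

**Proposition 4 (Complexity).** *Let $d\ge2$. Given the GL rule, all $d$ estimates can be computed with $O(dm)$ work. For $m\le\lceil d/2\rceil$, they can be computed in $O(\log d)$ parallel time on $O(dm/\log(dm))$ processors.*

## 4 Weighted Sums and Multiplicative Models

Consider a model $f(\mathbf x)=\sum_{\ell=1}^p\alpha_\ell\prod_jh_{\ell j}(x_j)$ and background points $\tilde{\mathbf x}^{(1)},\dots,\tilde{\mathbf x}^{(n_b)}$. Its empirical interventional game is

$$
\frac1{n_b}\sum_bf\bigl(\mathbf x_S,\tilde{\mathbf x}^{(b)}_{\mathcal D\setminus S}\bigr)
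=\sum_{\ell,b}\frac{\alpha_\ell}{n_b}\prod_{j\in S}h_{\ell j}(x_j)\prod_{j\notin S}h_{\ell j}\bigl(\tilde x^{(b)}_j\bigr).
$$

As noted in [2], this is a weighted sum of $p\,n_b$ product games. Baseline attribution is the case $n_b=1$, and neutral-factor attribution sets every absent factor to one. One statement covers all three.

**Proposition 5 (Weighted sums).** *Let $v=\sum_rw_rv^{(r)}$ be a finite real combination of product games, and let $\widehat\phi_i:=\sum_rw_r\widehat\phi_i^{(r)}$. Put*

$$
A:=\max_i\sum_r|w_r|\,|\Delta_i^{(r)}|\,\Pi_i^{(r)},
\qquad
\bar\Lambda:=\max_r\sum_{j\in\mathcal D}\lambda_j^{(r)} .
$$

*Then $\max_i|\widehat\phi_i-\phi_i|\le A\,\beta(m,\bar\Lambda)$, and the error is zero if $m\ge\lceil d/2\rceil$.*

The budget (6) thus applies to weighted sums with this $A$ and $\Lambda=\bar\Lambda$.

## 5 A Worked Example

The estimator is unchanged, so we report no new experiments. To illustrate (6), we use the controlled game of [2, Appendix H]. It has $d=1000$ features, of which $300$ have $u_j=1$ and $\tilde u_j=1/r$, while the rest have $u_j=\tilde u_j=1$. Hence $A=1-1/r$ and $\bar\Lambda=300(1-1/r)$.

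**Table 1.** Node counts for $\epsilon=10^{-6}$.

| Factor ratio $r$ | 1.1 | 1.5 | 3 | 10 |
|---|---|---|---|---|
| Observed to suffice in [2] | 9 | 16 | 23 | 27 |
| Certified by formula (6) | 10 | 19 | 27 | 32 |
| Certified in [2] by bisection and root finding | 10 | 19 | 28 | 33 |

On these games the explicit formula matches the earlier certificate or saves one node.

## 6 Conclusion

The $\epsilon$-exactness guarantee for product games rests on three elementary facts: Owen's integral, the quadrature error of a single cosine, and the triangle inequality for a product. Using them directly removes the complex analysis from the certificate and makes the node budget explicit. As in [2], the guarantee concerns quadrature error, and does not cover rounding or the statistical error of a finite background set.

## Appendix A. Relation to Earlier Proofs

**Common ground with QuadraSHAP.** The estimator, the quantities $\Pi_i$ and $\Lambda_i$, and the reduction of multiplicative models to product games come from [2]. Propositions 1, 4 and 5 are routine there too, and we prove them for completeness. Lemma 1 is the elementary step in the classical proof of the bound for analytic integrands [9; 3, Theorem 19.3], and it is the origin of the constant $32/15$.

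**The steps that are removed.** The simplification lies in getting from the factors to the coefficient tail.

**Table 2.** The two routes to the certificate.

| Step | Proof in [2], including the theorem it cites | This paper |
|---|---|---|
| Error on one cosine | Inside the cited theorem | Lemma 1 |
| Size of one factor | Farthest point of an ellipse from the factor's root | Identity (3) |
| Size of one coefficient | Contour integral | Not needed |
| Sum of coefficients | Cancellation of odd terms, then a geometric series | Triangle inequality |
| Best $\rho$ | Numerical root finding | $\ln\rho=\operatorname{arsinh}(4m/\Lambda)$ |

Both routes reach the number $\prod_{j\ne i}M_j(1+\lambda_j\delta(\rho))$. As a bound for $|g_i|$ on the ellipse, it is used to control each $|c_k|\rho^k$ separately, and summing these estimates costs the factor $(1-\rho^{-2})^{-1}$. Multiplying out shows that the same number already bounds their sum.

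**Sources of the technique.** Newman and Rivlin [4] control the approximation of $x^n$ by binomial tails. The random-walk form of that expansion appears in Carne [5] and in Sachdeva and Vishnoi [6]. Our expansion allows steps that are lazy, unequal and signed. Bogdanov et al. [7, Section 3] identify the Chebyshev coefficients of a factored polynomial with the ordinary coefficients of a related product, as we do in (2). They then use Parseval's identity and a maximum on a circle. The inequality we use instead is the standard submultiplicativity of the norm $\sum_k|c_k|\rho^k$. The Cauchy–Schwarz argument for part 3 of Proposition 2 is Davis's method [10], in the form used in [11].

**Other quadrature-based Shapley methods.** The exactness threshold also appears for trees, in TreeGrad-Shap (see [2, Appendix A]) and Quadrature-TreeSHAP [12]. The latter chooses a smaller node count empirically. Lyu and Peng [13] certify a quadrature for a different Shapley problem, using the classical bound for analytic functions.

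## Appendix B. Proofs

### Proof of Proposition 1

By the Beta integral, the Shapley weight of $S$ is $\int_0^1t^{|S|}(1-t)^{d-1-|S|}\,dt$. The marginal contribution of $i$ to $S$ is $\Delta_i\prod_{j\in S}u_j\prod_{j\notin S\cup\{i\}}\tilde u_j$. Hence

$$
\phi_i=\Delta_i\int_0^1\sum_{S\subseteq\mathcal D\setminus\{i\}}\ \prod_{j\in S}tu_j\prod_{j\notin S\cup\{i\}}(1-t)\tilde u_j\;dt ,
$$

and the sum is the expansion of $g_i(t)$. ∎

### Proof of Lemma 1

For $t=(1+\cos\theta)/2$, the function $\cos k\theta$ is a polynomial $C_k(t)$ of degree $k$. Since $t(z)=t(1/z)$, we have $c_{-k}=c_k$. Setting $z=e^{\mathrm i\theta}$ therefore gives $g=c_0+2\sum_{k\ge1}c_kC_k$ on $[0,1]$. By polynomial exactness,

$$
R_m(g)=2\sum_{k\ge2m}c_k\,R_m(C_k),
$$

so it suffices to show that $|R_m(C_k)|\le16/15$ for $k\ge2m$.

The quadrature sum for $C_k$ is a weighted average of cosines, so it lies in $[-1,1]$. The integral

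$$
\int_0^1C_k(t)\,dt=\frac12\int_0^\pi\cos k\theta\,\sin\theta\,d\theta
$$

equals $0$ for odd $k$ and $-1/(k^2-1)$ for even $k$. This gives $|R_m(C_k)|\le1+1/15$ for $k\ge3$. If $k=2$, then $m=1$, and the error is $C_2(1/2)+1/3=-2/3$. ∎

### Proof of Proposition 2

Write $g_i(t(z))=\sum_kc_kz^k$. This is the product of the trinomials (2) over $j\ne i$. By Proposition 1 and Lemma 1,

$$
|\widehat\phi_i-\phi_i|\le\frac{32}{15}\,|\Delta_i|\sum_{k\ge2m}|c_k| .
\tag{7}
$$

**Part 1: Exactness.** There are $d-1$ trinomials, so $c_k=0$ for $k\ge d$. The sum in (7) vanishes when $2m\ge d$.

**Part 2: Certificate.** Multiply out the trinomials and apply the triangle inequality to each $c_k$. Using (3) and then $1+x\le e^x$,

$$
\begin{aligned}
\rho^{2m}\sum_{k\ge2m}|c_k|\ \le\ \sum_k|c_k|\rho^k
\ &\le\ \prod_{j\ne i}\left(\frac{|u_j+\tilde u_j|}{2}+\frac{|\Delta_j|}{4}\,(\rho+\rho^{-1})\right)\\
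&=\ \prod_{j\ne i}M_j\bigl(1+\lambda_j\delta(\rho)\bigr)
\ \le\ \Pi_i\,e^{\Lambda_i\delta(\rho)} .
\end{aligned}
$$

Together with (7), this proves (4), and hence (1).

**Part 3: Ellipse bound.** Orthogonality of the functions $e^{\mathrm ik\theta}$ gives

$$
\sum_kc_k^2\rho^{2k}=\frac1{2\pi}\int_0^{2\pi}\bigl|g_i\bigl(t(\rho e^{\mathrm i\theta})\bigr)\bigr|^2d\theta\le\max_{E_\rho}|g_i|^2 .
$$

By Cauchy–Schwarz, the sum in (7) is then at most

$$
\max_{E_\rho}|g_i|\,\Bigl(\sum_{k\ge2m}\rho^{-2k}\Bigr)^{1/2}
=\max_{E_\rho}|g_i|\;\frac{\rho^{-2m}}{\sqrt{1-\rho^{-2}}} .\qquad ∎
$$

### Proof of Proposition 3

The monotonicity claims hold for each fixed $\rho$, and so for the infima. When $\Lambda=0$, letting $\rho\to\infty$ shows that both infima are zero.

Let $\Lambda>0$ and $\rho=e^s$, so that $\delta(\rho)=(\cosh s-1)/2=\sinh^2(s/2)$. The exponent $\Lambda\delta(\rho)-2ms$ has the increasing derivative $\frac\Lambda2\sinh s-2m$. It is therefore smallest at $\sinh s=4m/\Lambda$, and substitution gives (5).

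For $B$, the logarithm of the objective has derivative $\frac\Lambda2\sinh s-2m-2/(e^{2s}-1)$. This increases strictly from $-\infty$ to $\infty$ on $s>0$, so its unique zero is the minimizer.

For (6), choose $s=2\operatorname{arsinh}\sqrt{L/\Lambda}$, which makes $\Lambda\delta(\rho)=L$. Condition (6) says that $ms\ge L$, so

$$
\beta(m,\Lambda)\le\frac{32}{15}\,e^{L-2L}=\frac{\epsilon}{A} .
$$

Finally, $\operatorname{arsinh}y=\int_0^y(1+x^2)^{-1/2}dx\ge y/\sqrt{1+y^2}$ for $y\ge0$. Taking $y=\sqrt{L/\Lambda}$ shows that the right side of (6) is at most $\frac12\sqrt{L(\Lambda+L)}$. ∎

### Proof of Proposition 4

We use the standard two-pass tree computation [14]. For each $q$, place the $d$ numbers $(1-\tau_q)\tilde u_j+\tau_qu_j$ at the leaves of a balanced binary tree. An upward pass computes, at each vertex, the product of the leaves inside its subtree. A downward pass computes the product of the leaves outside it. This is $1$ at the root, and elsewhere it is the parent's outside product times the sibling's inside product. Leaf $i$ receives $g_i(\tau_q)$.

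No division occurs, so zero factors are allowed. The products may also be carried as signs and log-magnitudes, as in [2], with sign $0$ representing zero. A further binary tree for each $i$ forms the weighted sum over $q$.

In total there are $O(dm)$ operations in $O(\log d+\log m)$ levels. Dividing each level among $P$ processors [15] takes time $O(dm/P+\log d+\log m)$. For $m\le\lceil d/2\rceil$ and $P=\lceil dm/\log(dm)\rceil$, this is $O(\log d)$. ∎

### Proof of Proposition 5

The Shapley value is linear in the game, so $\widehat\phi_i-\phi_i=\sum_rw_r(\widehat\phi_i^{(r)}-\phi_i^{(r)})$. Every term vanishes when $m\ge\lceil d/2\rceil$. For general $m$, the bound (4), the inequality $\Lambda_i^{(r)}\le\bar\Lambda$ and the monotonicity of $\beta$ give

$$
|\widehat\phi_i-\phi_i|\le\sum_r|w_r|\,|\Delta_i^{(r)}|\,\Pi_i^{(r)}\,\beta\bigl(m,\Lambda_i^{(r)}\bigr)\le A\,\beta(m,\bar\Lambda).\qquad ∎
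$$
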